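# What a Second Tree Buys: Failure Exponents of Bucket Indexes for Radius-Limited Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of radius-limited search depends on its failure probability and on the number of times each point is stored. The data are $n$ uniform points in $[-1,+1]^d$, and the query may lie anywhere within distance $2R\sqrt d$ of one of them, for a fixed $0<R<1/\sqrt{12}$. Put $\beta=\sqrt{12}\,R$ and $\alpha=\sqrt{1-\beta^2}$. We consider bucket indexes, in which the query determines which lists of points are scanned. The index may be adapted to the data through $o(n)$ bits.

Suppose each point is stored $m=n^{o(1)}$ times and $d/(m\log n)\to\infty$. For fixed $E>0$, failure probability $n^{-mE}$ is attainable with work $n^{\gamma+o(1)}$, where
$$\gamma=1-(\alpha-\beta\sqrt E)_+^2,$$
and no bucket index has a smaller exponent. A forest of $m$ independent trees is optimal, so coordinating the copies cannot improve the exponent.

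For fixed $m$ and data-independent indexes, we also treat search that continues until a promised neighbor is found. Its optimal expected work has exponent $(m+1)\beta^2/(m+\beta^2)$. Each additional copy lowers this exponent, although space remains linear.

## 1. Introduction

Exact tree search for nearest neighbors becomes nearly exhaustive in high dimension. Yianilos [Yia02] observed that two concessions avoid this for uniform data in the hypercube: the search is limited to radius $2R\sqrt d$, and it may fail with small probability. His aggressively pruned projection tree computes about $n^\gamma$ distances, with $\gamma<1$ independent of $d$.

Our starting point is a worked example in that paper, with $n=10^7$ and $R=0.05$. One cautiously pruned tree is estimated to need 48,194 inner products for a failure rate of $2.3\times10^{-5}$. Two independent trees, pruned harder, need 18,324 for a rate of $5.3\times10^{-6}$. The paper also suggests spending extra space on overlapping cells instead. This raises a question: *what is the most that a second copy of each point can buy?* One might hope to place that copy so that it is found precisely when the first is missed.

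Our main result, Theorem 3.5, answers this for bucket indexes, which are defined in section 2.3. Fix $0<R<1/\sqrt{12}$ and write
$$\beta=\sqrt{12}\,R,\qquad \alpha=\sqrt{1-\beta^2},\qquad z_+=\max(z,0).$$
With $m=n^{o(1)}$ copies per point and $d/(m\log n)\to\infty$, the optimal work exponent at failure probability $n^{-mE}$, for fixed $E>0$, is
$$\gamma(E)=1-(\alpha-\beta\sqrt E)_+^2. \tag{1}$$
The failure bound is required to hold however the query is placed within the radius. Independent trees attain (1), so $m$ copies multiply the best failure exponent of one copy by exactly $m$. Fractions of a copy add nothing to the exponent: storing each point 1.9 times on average is no better than storing it once.

For example, take $R=0.1$ and failure probability $1/n$. The optimal exponent is 0.650 with one copy and 0.520 with two. For $R=0.25$ and the same failure probability, four copies are necessary and sufficient for an exponent below 1.

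Rare failures also govern average time when failure is not allowed. Suppose a neighbor is promised, and a data-independent index is searched until it turns up. For fixed $m$ and $d/\log n\to\infty$, Theorem 4.1 shows that the optimal exponent of the expected work is $(m+1)\beta^2/(m+\beta^2)$.

Search in nearly linear space has been developed within locality-sensitive hashing [IM98] by Panigrahy [Pan06], Kapralov [Kap15] and others. Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17] found the optimal time-space tradeoff for random instances in their *list-of-points* model, of which ours is an extension. For neighbors at correlation $\alpha$, their exponent at space $n^{1+o(1)}$ is $1-\alpha^2$, which is the limit of (1) as $E\to0$. Their bounds concern constant success probability and do not distinguish one copy from $\log n$ copies. Related tradeoffs between rates appear in the theory of identification systems [Wil09].

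Coordinated copies are used in spill trees [LMGY04] and in SOAR [SSD+23], which chooses a second bucket to compensate for the errors of the first and reports substantial practical gains. With a growing number of correlated tables, false negatives can be removed entirely [Pag16, Ahl17]. We know of no published determination of the best failure exponent for a given number of copies.

Our algorithm is assembled from known parts: the product codes of [BDGL16], multiprobe search as in [AIL+15], and the suggestion in [Yia02] to prune on evidence accumulated along a path. The main contribution is the lower bound.

For one copy, the natural tool is reverse hypercontractivity [Bor82]. Treating the $m$ buckets of a point as a single label, however, leads to the failure exponent $(\alpha\sqrt m-\sqrt{1-\gamma})^2/\beta^2$, whereas the truth is $m(\alpha-\sqrt{1-\gamma})^2/\beta^2$. We close this gap with an inequality that compares a diffusion at two times, applied after the buckets have been merged at random.

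Section 2 describes the forest and the model. Section 3 proves (1), and section 4 treats search until found. Section 5 discusses limitations and open questions.

## 2. Algorithms

**2.1. Construction:** Put
$$H=\lceil\sqrt{\ln n}\,\rceil,\qquad M=\lceil n^{1/H}\rceil,\qquad S=H\sqrt{2\ln M}.$$
Then $M^H=(1+o(1))n$ and $S^2/2H=\ln n+o(1)$.

A tree has $H$ levels and branching factor $M$. All nodes at level $i$ share $M$ independent standard normal vectors $u_{i1},\dots,u_{iM}\in\mathbb R^d$, and different levels are independent. A point $x$ is stored at the leaf $v(x)\in\{1,\dots,M\}^H$ whose $i$th entry is the $j$ maximizing $\langle u_{ij},x\rangle$.

The forest consists of $m$ independent trees. Beyond the data it occupies $O(mn)$ words and $mHM=n^{o(1)}$ vectors.

**2.2. Search:** For a vector $y$ and a leaf $v$ let
$$s_y(v)=\sum_{i=1}^H\langle u_{i,v_i},y\rangle .$$
Write $\hat q=q/|q|$, taking any fixed unit vector if $q=0$. The *score* of $v$ is $s(v)=s_{\hat q}(v)/S$. Given a parameter $a\in(0,\alpha)$, the search opens every leaf of score at least $a$ and computes the distance from $q$ to each point stored there.

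After $mHM$ inner products, the best score below any node is known: add the largest contribution of each remaining level to the node's partial sum. Best-first traversal therefore lists the leaves in order of decreasing score, at a cost of $n^{o(1)}$ operations each.

**2.3. Competing structures:** A *bucket index* is a countable family of pairs $(A_j,B_j)$ of Borel subsets of the cube. Bucket $j$ holds the $n_j$ data points that lie in $A_j$, and it is opened by the queries in $B_j$. The sets may have any shape and may overlap in any way.

A *scheme* tosses coins to produce a list of $2^{o(n)}$ indexes, and then selects one of them after seeing the data. It is *oblivious* if the list has one member, as in [ALRW17]. Our forest is oblivious. So are the forests and overlapped trees of [Yia02], when cut off at a prescribed depth and searched with a fixed cutoff. Indexes built from learned centroids or hyperplanes are schemes whenever those parameters take $o(n)$ bits.

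The *target* is a uniformly chosen data point $x$. A *query rule* is a possibly randomized map from $x$ to a point $q$ of the cube with $|q-x|\le2R\sqrt d$. The rule sees neither the coins nor the other data. With expectations taken over data and coins:

- A scheme has *$m$ copies* if $\mathbb E\sum_j n_j\le mn$.
- Its *work* is $\sup_q\mathbb E\sum_{j:\,q\in B_j}(1+n_j)$.
- Its *failure probability* is the supremum, over query rules, of the probability that no opened bucket holds the target.

## 3. Analysis

Let $\mu$ be the uniform measure on the cube, and put
$$E(a)=(\alpha-a)^2/\beta^2 .$$
We will show that work $n^{1-a^2}$ corresponds to a failure probability of $n^{-E(a)}$ per copy.

**3.1. The forest:** The search radius equals $\beta\sqrt{d/3}$. Assume $d/(m\ln n)\to\infty$, and choose $\epsilon\to0$ with $\epsilon^2d/(m\ln n)\to\infty$. Fix any unit vector $y$. By Hoeffding's inequality, except with probability $n^{-\omega(m)}$ a uniform point $x$ satisfies
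$$|x|^2\ge(1-\epsilon)d/3\quad\text{and}\quad|\langle x,y\rangle|\le\epsilon\sqrt d.$$
A query within the radius of such an $x$ makes an acute angle with it, whose sine is at most $\beta/\sqrt{1-\epsilon}$. So except with probability $n^{-\omega(m)}$, the target $x$, the query $q$, and any one other data point $x'$ satisfy
$$\langle\hat x,\hat q\rangle\ge\alpha-O(\epsilon),\qquad |\langle\hat x',\hat q\rangle|=O(\epsilon),\qquad|\langle\hat x',\hat x\rangle|=O(\epsilon). \tag{2}$$

**Proposition 3.1.** *Fix $0<a\le\alpha$ and $0\le b\le1$, and let $x,q,x'$ satisfy (2). In one random tree, let $v$ be either a fixed leaf or $v(x')$. Then, uniformly in the three points:*

*i) $\Pr[s(v)\ge b]\le n^{-b^2+o(1)}$. This uses only the middle condition of (2).*

*ii) $\Pr[s(v(x))<a]\le n^{-E(a)+o(1)}$.*

*iii) The two events occur together with probability at most $n^{-b^2-E(a)+o(1)}$.*

*Proof.* For fixed $y$ and $v$, the sum $s_y(v)$ is normal with mean zero and variance $H|y|^2$. This gives i) for a fixed leaf. By a union bound it also shows that if $|y|=O(\epsilon)$, then
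$$\max_v|s_y(v)|\le\sqrt\epsilon\,S\quad\text{except with probability }n^{-\omega(1)}. \tag{3}$$
For $v=v(x')$, split $\hat q$ into components along and orthogonal to $x'$. The first is controlled by (3). Projections on the second are independent of $v(x')$, and i) follows.

Next write $\hat q=c\hat x+y+z$. Here $y$ lies in the span of $x,x'$ and is orthogonal to $x$, while $z$ is orthogonal to that span. By (2),
$$c\ge\alpha-o(1),\qquad |y|=O(\epsilon),\qquad |z|^2\le\beta^2+o(1).$$
Condition on the projections of all $u_{ij}$ onto the span. They determine $v$, $v(x)$, $s_{\hat x}$ and $s_y$, and they are independent of $s_z$.

For fixed $\eta\in(0,1)$ and large $n$, the maximum of $M$ standard normals falls below $(1-\eta)\sqrt{2\ln M}$ with probability at most $\exp(-M^\eta)=n^{-\omega(1)}$. So, outside an event of probability $n^{-\omega(1)}$, the conditioned values satisfy both (3) and $s_{\hat x}(v(x))\ge(1-\eta)S$. The event in ii) then requires
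$$s_z(v(x))<-(\alpha-a-\eta-o(1))S .$$
Since $\eta$ is arbitrary, its conditional probability is at most $n^{-E(a)+o(1)}$. This proves ii).

Under the same conditioning, $s_z(v)$ and $s_z(v(x))$ are jointly normal. Their covariance is $|z|^2$ times the number of entries in which the two leaves agree, so it is nonnegative. An upper tail event for one and a lower tail event for the other are therefore negatively correlated. Multiplying the conditional probabilities and averaging gives iii). □

**3.2. A diffusion in the cube:** For the lower bound we need a hard way to perturb the target. Let each coordinate move independently as the height of a Brownian motion on the two-dimensional sphere. By Archimedes' theorem that height is uniform in equilibrium, so this process treats the cube exactly, corners included. Its generator and energy density are
$$\mathcal L f=\tfrac12\sum_i\partial_i\big((1-x_i^2)\partial_if\big),\qquad \Gamma(f,g)=\tfrac12\sum_i(1-x_i^2)\,\partial_if\,\partial_ig .$$
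Integrals over the cube are taken against $\mu$, and $\Gamma(f)=\Gamma(f,f)$. We have
$$\int f\,\mathcal Lg=-\int\Gamma(f,g),\qquad \mathcal Le^h=e^h(\mathcal Lh+\Gamma(h)).$$

The semigroup $P_t=e^{t\mathcal L}$ is symmetric, and its eigenfunctions are products of Legendre polynomials. In particular $P_tx_i=e^{-t}x_i$. Write $X_t$ for the process, started from $\mu$ unless we say otherwise.

Call $f$ *regular* if $f=P_tf_0$ for some $t>0$ and some bounded $f_0\ge0$ with positive integral. Regular functions are smooth and strictly positive on the closed cube. Put $I(f)=\int\Gamma(f)/f$, and for a probability density put $\operatorname{Ent}f=\int f\ln f$. Then $\frac d{dt}\operatorname{Ent}P_tf=-I(P_tf)$.

The next facts are due to Bakry and Émery [BE85] and to Mueller and Weissler [MW82]. We include the calculation because the constant matters.

**Proposition 3.2.** *i) For regular $f$, the function $t\mapsto e^{2t}I(P_tf)$ is nonincreasing. ii) If $\kappa,\nu\in(0,1)$ and $(1/\kappa-1)(1/\nu-1)=e^{-2t}$, then*
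$$\Pr[X_0\in A,\ X_t\in B]\le\mu(A)^\kappa\mu(B)^\nu .$$

*Proof.* First let $d=1$, and let $f$ evolve under the semigroup. Put $w=1-x^2$, $r=f'/f$ and $J=\int wfr^2=2I(f)$. Since $w(wf')''=(w^2f'')'-2wf'$,
$$2\dot J=\int w\big(2r(wf')''-r^2(wf')'\big)=-4J-2\int w^2r'f''+\int(wr^2)'\,wf' .$$
Boundary terms vanish because $w(\pm1)=0$. Substitute $f''=f(r'+r^2)$ and
$$\int ww'fr^3=-\tfrac12\int w^2f\,(r^4+3r^2r').$$
The result is
$$2\dot J=-4J-\tfrac12\int w^2f\,\big(4r'^2+3r'r^2+r^4\big)\le-4J,$$
because the quadratic form in $r'$ and $r^2$ is positive definite.

In general $I=\sum_iI_i$, with one term for each coordinate, and $P_t$ is a product of commuting one-dimensional operators. The $i$th operator multiplies $I_i$ by at most $e^{-2t}$. The others commute with $\partial_i$ and, by Cauchy-Schwarz, do not increase $I_i$. This proves i).

Integrating over time gives $\operatorname{Ent}f\le I(f)/2$. By Gross's theorem [Gro75], this inequality implies $\|P_tf\|_{p'}\le\|f\|_p$ whenever $p>1$ and $p'-1=e^{2t}(p-1)$. Take $p=1/\kappa$, $p'=1/(1-\nu)$ and $f=1_A$. Hölder's inequality gives ii). □

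The next two propositions hold for every $\alpha\in(0,1)$, with $\beta^2=1-\alpha^2$. Fix $0<a<\alpha$ and put
$$\tau=\ln(1/\alpha),\qquad\sigma=\ln(1/a).$$
The query will come from running the diffusion for time $\tau$. We will see that an index with work exponent below $1-a^2$ almost always fails after the longer time $\sigma$. The following inequality transfers this failure back to time $\tau$. Its proof is a semigroup interpolation in the style of [BGL01], with two clocks running at different speeds.

**Proposition 3.3.** *Let $f$ be a bounded probability density, and let $g$ be measurable and bounded between two positive constants. Then*
$$\int(\ln g)\,P_\sigma f-\int(\ln P_\tau g)\,f\ \le\ \frac{E(a)}{1-a^2}\operatorname{Ent}f .$$

*Proof.* We may assume that $f$ and $g$ are regular. Indeed, replacing them by $P_tf$ and $P_tg$ does not increase the entropy, and the left side converges as $t\to0$.

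For $0\le s\le\tau$ define
$$\rho(s)=(1+\lambda)e^{-s}-\lambda e^s,\qquad\lambda=\alpha(\alpha-a)/\beta^2 .$$
This function decreases from $1$ to $a$. So $T(s)=-\ln\rho(s)$ increases from $0$ to $\sigma$, and $T'=1+2\lambda e^s/\rho$.

Let $f_s=P_{T(s)}f$ and $h_s=\ln P_{\tau-s}g$. Since $\partial_sh_s=-\mathcal Lh_s-\Gamma(h_s)$, completing the square gives
$$\frac d{ds}\int h_sf_s=-\int\big(f_s\Gamma(h_s)+(T'-1)\Gamma(h_s,f_s)\big)\le\frac{(T'-1)^2}4I(f_s)=\lambda^2e^{2s}\phi(s),$$
where $\phi(s)=I(f_s)/\rho(s)^2$. The integral of the left side over $[0,\tau]$ is the quantity to be bounded.

By Proposition 3.2 i), $\phi$ is nonincreasing. Let $\bar\phi$ be its mean on $[0,\tau]$. Because $e^{2s}$ increases, Chebyshev's integral inequality gives
$$\lambda^2\int_0^\tau e^{2s}\phi\,ds\le\lambda^2\bar\phi\,\frac{\alpha^{-2}-1}2=\frac{\bar\phi\,E(a)}2 .$$
The function $-\rho\rho'=(1+\lambda)^2e^{-2s}-\lambda^2e^{2s}$ decreases, so the same inequality gives
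$$\operatorname{Ent}f\ge\operatorname{Ent}f-\operatorname{Ent}P_\sigma f=\int_0^\tau\phi\cdot(-\rho\rho')\,ds\ge\frac{\bar\phi\,(1-a^2)}2 .$$
Comparing the last two displays proves the claim. □

**3.3. The lower bound:** For a fixed index define
$$\operatorname{miss}(x)=\Pr\Big[X_\tau\notin\bigcup_{j:\,x\in A_j}B_j\ \Big|\ X_0=x\Big].$$

Suppose each point lies in $k$ buckets out of about $n$. Applying Proposition 3.3 to the points that share all $k$ buckets would cost entropy about $k\ln n$, which is too large by the factor $1/(1-a^2)$. But a query opens fewer than $n^{1-a^2}$ buckets. We can therefore merge the buckets at random into $n^{1-a^2}$ classes, as in random binning [SW73], and the query will still touch only a small fraction of the classes. This removes exactly the excess factor, whatever the dependence among the $k$ buckets.

**Proposition 3.4.** *Fix $\gamma<1-a^2$ and $E>E(a)$, and let $k=n^{o(1)}$ be a positive integer. Consider an index in which no point lies in more than $k$ of the sets $A_j$, and*
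$$\sum_j(1+n\mu(A_j))\,\mu(B_j)\le n^\gamma . \tag{4}$$
*Then the set $G=\{x:\operatorname{miss}(x)\le n^{-kE}\}$ has measure $o(1)$, uniformly over such indexes and over $d$.*

*Proof.* We first show that the index fails at time $\sigma$. For $\nu\in(0,1)$ put
$$\theta=1-\frac{a^2}{1-\nu+a^2\nu}\in(0,1),\qquad\kappa=1-\nu+\theta\nu .$$
Then $(1/\kappa-1)(1/\nu-1)=a^2$. Fix $\nu$ so small that $\theta>\gamma$. Use Proposition 3.2 ii), then Hölder's inequality, and then (4) together with $z^\theta\le1+z$:
$$\sum_j\Pr[X_0\in A_j,\,X_\sigma\in B_j]\le\Big(\sum_j\mu(A_j)\Big)^{1-\nu}\Big(\sum_j\mu(A_j)^\theta\mu(B_j)\Big)^\nu\le k\,n^{(\gamma-\theta)\nu}=o(1). \tag{5}$$

Now color the buckets independently and uniformly with $N=\lceil n^{1-a^2}\rceil$ colors. Let $C(x)$ be the set of colors of the buckets containing $x$. It takes at most $(N+1)^k$ values. For a set $C$ of colors, let $U_C$ be the union of all $B_j$ whose color is in $C$.

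A bucket that does not contain $X_0$ has its color in $C(X_0)$ with probability at most $k/N$. Moreover $X_\sigma$ is uniform. So the average over colorings of
$$p=\Pr[X_\sigma\in U_{C(X_0)}]$$
is at most the sum in (5) plus $(k/N)\sum_j\mu(B_j)$. Both terms are $o(1)$. Fix a coloring with $p=o(1)$.

Let $\delta=n^{-kE}$ and $G_C=\{x\in G:C(x)=C\}$. For each $C$ with $\mu(G_C)>0$, apply Proposition 3.3 with $f=1_{G_C}/\mu(G_C)$, and with $g$ equal to $\delta$ on $U_C$ and to $1$ elsewhere. For $x\in G_C$, landing outside $U_C$ is a miss, so
$$P_\tau g(x)\le\delta+\operatorname{miss}(x)\le2\delta.$$
We obtain
$$\big(1-\Pr[X_\sigma\in U_C\mid X_0\in G_C]\big)\ln\frac1\delta-\ln2\ \le\ \frac{E(a)}{1-a^2}\ln\frac1{\mu(G_C)} .$$

Average this with the weights $\mu(G_C)/\mu(G)$, whose entropy is at most $k\ln(N+1)$:
$$\Big(1-\frac p{\mu(G)}\Big)kE\ln n-\ln2\ \le\ \frac{E(a)}{1-a^2}\Big(k\ln(N+1)+\ln\frac1{\mu(G)}\Big).$$
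If $\mu(G)$ stayed bounded away from zero along some sequence of indexes, dividing by $k\ln n$ would give $E\le E(a)$ in the limit. This is a contradiction. □

We can now prove the main result.

**Theorem 3.5.** *Fix $0<R<1/\sqrt{12}$ and $E>0$, and let $\gamma(E)$ be as in (1). Let $m\ge1$ be either a fixed real number or a function $m=n^{o(1)}$ tending to infinity. Assume $d/(m\ln n)\to\infty$.*

*i) An oblivious scheme with $\lfloor m\rfloor$ copies has failure probability at most $n^{-\lfloor m\rfloor E}$ and work at most $n^{\gamma(E)+o(1)}$. When $\gamma(E)<1$, the forest of section 2 is such a scheme.*

*ii) Every scheme with $m$ copies and failure probability at most $n^{-\lfloor m\rfloor E}$ has work at least $n^{\gamma(E)-o(1)}$.*

By passing to subsequences, the theorem covers every integer sequence $m=n^{o(1)}$.

*Proof.* If $\gamma(E)=1$, exhaustive search proves i). Otherwise take $0<a<\alpha-\beta\sqrt E$, so that $E(a)>E$. Given the target and the query, the trees are independent. By (2) and Proposition 3.1 ii), the failure probability is at most
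$$n^{-\lfloor m\rfloor(E(a)-o(1))}+n^{-\omega(m)}.$$
The forest has $O(mn)$ leaves and stored copies. By Proposition 3.1 i), a fixed query pays for each with probability at most $n^{-a^2+o(1)}$. Letting $a$ tend slowly to $\alpha-\beta\sqrt E$ proves i).

For ii), suppose that for infinitely many $n$ the work is at most $n^{\gamma_0}$, where $\gamma_0<\gamma(E)$. We can choose $a\in(0,\alpha)$ with $\gamma_0<1-a^2$ and $E(a)<E$. Then choose constants $\alpha_1\in(\alpha,1)$, $\gamma_1$ and $E_1$ with
$$\gamma_0<\gamma_1<1-a^2,\qquad\frac{(\alpha_1-a)^2}{1-\alpha_1^2}<E_1<E .$$
Finally choose an integer $k=O(m)$ and a constant $\eta>0$ such that, for large $n$,
$$m\le(1-\eta)(k+1),\qquad kE_1\le(1-\eta)\lfloor m\rfloor E .$$
With $\eta$ small, $k=\lfloor m\rfloor$ works for fixed $m$, and $k=\lceil m/(1-\eta)\rceil$ works when $m\to\infty$.

*The query rule.* Run the diffusion from the target for time $\tau=\ln(1/\alpha_1)$, and put $q=\alpha_1X_\tau$. The coordinates of $X_0-q$ are independent and bounded, with mean square $(1-\alpha_1^2)/3<\beta^2/3$. So $q$ is within the radius except with probability $e^{-\Omega(d)}$. In the exceptional case the rule returns the target itself.

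In every index, replace $B_j$ by the set of $y$ in the cube with $\alpha_1y\in B_j$. The failure probability is then at least $\mathbb E\operatorname{miss}(x)-e^{-\Omega(d)}$, where $x$ is the target and miss refers to the selected index. Put $c(x)=\sum_{j:\,x\in A_j}\mu(B_j)$. Averaging the work over the queries $\alpha_1y$, with $y$ uniform, gives
$$\mathbb E\Big[\sum_j\mu(B_j)+n\,c(x)\Big]\le n^{\gamma_0}. \tag{6}$$

*Light points.* Call a point *light* for an index if three conditions hold:

- the point lies in at most $k$ of the sets $A_j$;
- its value of $c$ is at most $n^{\gamma_1-1}/2$;
- the index satisfies $\sum_j\mu(B_j)\le n^{\gamma_1}/2$.

By Markov's inequality, applied to the number of copies and to (6), the target is light for the selected index with probability at least $\eta-o(1)$.

Call a light point *safe* if its miss probability is at most $n^{-kE_1}$. Take any index that has light points, and intersect each $A_j$ with the set of those points. The resulting index satisfies (4) with exponent $\gamma_1$, and miss is unchanged at light points. Proposition 3.4, applied with $\alpha_1$, shows that the safe points of any index have measure $o(1)$, uniformly.

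*Dependence on the data.* The list of indexes is independent of the data. By Hoeffding's inequality and a union bound, except with probability $2^{o(n)}e^{-\eta^2n/8}$ no index in the list has more than $\eta n/2$ safe data points. The target is therefore light but not safe with probability at least $\eta/2-o(1)$. For large $n$ the failure probability is at least
$$\tfrac\eta3\,n^{-kE_1}-e^{-\Omega(d)}>n^{-\lfloor m\rfloor E},$$
a contradiction. □

The misses in this proof are wrong answers. For any fixed $q$, a uniform point $x'$ has $\mathbb E|x'-q|^2\ge d/3$, so Hoeffding's inequality gives
$$\Pr[\text{some data point other than the target is within the radius}]\le ne^{-\Omega(d)}. \tag{7}$$
This is negligible beside the failure probability just found.

Table 1 shows what successive copies buy when the failure probability is $1/n$.

| $R$ | $m=1$ | $m=2$ | $m=4$ | $m=16$ | limit |
|---|---|---|---|---|---|
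| 0.05 | 0.341 | 0.256 | 0.193 | 0.113 | 0.030 |
| 0.10 | 0.650 | 0.520 | 0.415 | 0.275 | 0.120 |
| 0.15 | 0.888 | 0.763 | 0.646 | 0.475 | 0.270 |
| 0.20 | 0.999 | 0.947 | 0.860 | 0.700 | 0.480 |
| 0.25 | 1 | 1 | 0.996 | 0.920 | 0.750 |

*Table 1. The optimal work exponent $\gamma(1/m)$ of a bucket index with $m$ copies and failure probability $1/n$.*

The analysis in [Yia02] averages work over uniform queries, whereas we have bounded it for every query. Under that convention Theorem 3.5 holds for $0<R<1/\sqrt6$, with $\alpha=1-6R^2$ and $\beta=\sqrt{1-\alpha^2}$. For i), search exhaustively when $|q|^2<(1-\epsilon)d/3$. The remaining queries satisfy (2), because $1-\langle\hat x,\hat q\rangle\le|x-q|^2/(2|x||q|)$. For ii), take $q=X_\tau$ and leave the sets $B_j$ unchanged. The mean square displacement per coordinate is then $2(1-\alpha_1)/3<4R^2$, and the rest of the proof is the same.

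## 4. Searching Until Found

When a neighbor is promised, a search need never fail, since it can go on opening buckets. The unlucky queries of section 3 then become slow queries, and they dominate the mean. A similar effect determines the cutoff rate in sequential decoding [Ari96].

An *ordered scheme* uses its coins, but not the data, to choose sets $A_j$ and, measurably for each query, an order on the buckets. Every point of the cube lies in at least one and at most $m$ of the sets. The search opens buckets in order and scans each in full, at cost $1+n_j$. It stops after the first bucket that holds a point within the radius. Its *expected work* is the supremum of its expected cost over all query rules.

**Theorem 4.1.** *Fix $0<R<1/\sqrt{12}$ and an integer $m\ge1$, and assume $d/\ln n\to\infty$. Put*
$$\gamma_m=\frac{(m+1)\beta^2}{m+\beta^2}.$$
*Then i) the forest of $m$ trees, with leaves opened in order of decreasing score, has expected work at most $n^{\gamma_m+o(1)}$; and ii) every ordered scheme has expected work at least $n^{\gamma_m-o(1)}$.*

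*Proof.* Maximizing a quadratic gives
$$\gamma_m=\max_{0\le a\le\alpha}\big(1-a^2-mE(a)\big),\qquad\text{attained at }a^*=\frac{\alpha m}{m+\beta^2}. \tag{8}$$

For i), let $s^*$ be the largest score among the target's $m$ leaves. The search pays for a leaf, or for a copy of another data point, only if the score of the leaf concerned is at least $s^*$. Fix an integer $r$, put $a_i=\alpha(1-i/r)$, and assume (2), which fails with probability $n^{-\omega(1)}$.

By Proposition 3.1 i), the probability that a given item is paid for and $s^*\ge\alpha$ is at most $n^{-\alpha^2+o(1)}$. The probability that it is paid for and $a_{i+1}\le s^*<a_i$ is at most
$$n^{-a_{i+1}^2-mE(a_i)+o(1)} .$$
Here we use part iii) of that proposition in the item's own tree and part ii) in the others. By part ii) alone, the bound for $i=r-1$ also covers $s^*<0$.

There are $O(n)$ items, and $a_i^2-a_{i+1}^2\le2/r$. By (8) the expected work is at most $n^{\gamma_m+2/r+o(1)}$. Since $r$ is arbitrary, i) follows.

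For ii), take $a=a^*$ and constants
$$0<\gamma<1-a^2,\qquad\alpha_1\in(\alpha,1),\qquad E_1>\frac{(\alpha_1-a)^2}{1-\alpha_1^2}.$$
Use the query rule of Theorem 3.5, and fix the coins. Give bucket $j$ the weight $1+n\mu(A_j)$. Let $B_j$ be the set of $y$ for which, in the order used by the query $\alpha_1y$, the buckets up to and including $j$ have total weight at most $n^\gamma$.

These sets satisfy (4), so Proposition 3.4 applies with $\alpha_1$. It shows that, with probability at least $n^{-mE_1}/2$, the point $\alpha_1X_\tau$ is within the radius and the target lies in no bucket $j$ with $X_\tau\in B_j$.

On this event, consider the shortest initial segment of the order whose weight exceeds $n^\gamma$. It exists because the total weight is at least $n$. The search opens the whole segment unless another data point lies within the radius.

The event and the segment are independent of the other $n-1$ data points, so the conditional expected cost of the segment is at least $n^\gamma/2$. That cost is always $O(n)$, so by (7) the exception changes its expectation by $o(1)$. The expected work is therefore at least $n^{\gamma-mE_1}/5$ for large $n$. Let $\gamma\to1-a^2$, $\alpha_1\to\alpha$ and $E_1\to E(a)$, and apply (8). □

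For $R=0.1$ the exponents with one, two and four copies are 0.214, 0.170 and 0.146. The constant-success exponent $\beta^2=0.12$ is approached as $m$ grows, but no fixed number of copies attains it.

## 5. Concluding Remarks

In the range studied here, the independent forest proposed in [Yia02] is the best use of additional space at the level of exponents, once each tree is itself optimal. These results are asymptotic. The $o(1)$ terms decay slowly and we have run no experiments, so the table should not be read as a prediction for any particular $n$.

Three restrictions suggest further work. First, our proof stops when $m\log n$ becomes comparable to $d$. Coordination may well help there, and many practical indexes operate in that range or on structured data.

Second, the hard query rule moves central coordinates more than those near the boundary. An index that need only handle isotropic perturbations of the cube is not covered by the lower bound.

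Third, the buckets to be opened may not depend on distances already computed. This excludes graph-based search, and we do not know whether such adaptivity can lower the price of reliability.
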